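# The Supports of Optimal Measures in Linear Programming with Gaussian Data

Claude

*Autonomous unpublished manuscript*

Two facts govern a solvable finite linear program. Its value equals that of its dual, and both programs are solved by inverting one square submatrix of the matrix of constraints. Ohtsuka [16] carried the first fact over to measures. The present paper asks what becomes of the second.

Let $X,Y$ be non-empty compact sets in $\mathbf R^d$ and $\Phi$ a positive lower semicontinuous kernel on $X\times Y$. Let $f$ be continuous on $Y$, and $g$ continuous and positive on $X$. Measures are non-negative unless called signed, and $S_\mu$ is the support of $\mu$. We write $\Phi\mu(x)=\int\Phi(x,y)d\mu(y)$ and $\check\Phi\nu(y)=\int\Phi(x,y)d\nu(x)$. The two programs are

$$M=\sup_{\mu\in\mathscr M}\int f\,d\mu,\qquad \mathscr M=\{\mu;\ \Phi\mu\le g\text{ on }X\},$$

$$M'=\inf_{\nu\in\mathscr M'}\int g\,d\nu,\qquad \mathscr M'=\{\nu;\ \check\Phi\nu\ge f\text{ on }Y\}.$$

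By Theorems 2 and 3 of [16], $M=M'<\infty$ and an extreme optimal $\mu$ exists. If $\Phi$ is continuous, an optimal $\nu$ exists by vague compactness, and every optimal pair satisfies

$$S_\nu\subset\{\Phi\mu=g\},\qquad S_\mu\subset\{\check\Phi\nu=f\}.\tag{1}$$

Extremality puts no limit on the size of these supports. We show that for random data their size is controlled by the difference between two degrees of smoothness. Suppose that $\Phi$ is of class $C^\alpha$, $\alpha>0$, and that $f,g$ are independent Gaussian fields of smoothness index $s$, as defined below. On the event that $g>0$, the situation is as follows.

* If $s<\alpha$, the optimal measures are almost surely unique and **finitely supported** (Theorem 1). They then solve a finite subprogram.
* If $s\ge\alpha$, their supports almost surely have dimension at most $2(s-\alpha)$ (Theorem 2).
* The threshold and the bound are sharp. For every $s>\alpha$, suitable kernels produce, with positive probability, supports of any positive dimension below $\min(d,2(s-\alpha))$ (Theorem 3).

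For kernels which are singular only on the diagonal, as in potential theory, the factor 2 disappears (Theorem 4). This includes unbounded kernels, for which we bound the dimension of a carrier of $\nu$ and, when $s\le2$ and $Y$ is piecewise smooth, that of $S_\mu$. For Riesz kernels and $s\le2$, the bound for $S_\mu$ is attained with a suitable $g$ depending on $f$ (Theorem 5). No upper bound uses symmetry, positive definiteness or a maximum principle.

Extreme points and algorithms for these programs were studied in [1] and [8]. In the equivalent language of games, finite support is classical for special kernels, such as polynomial or convex ones [7]. On the other hand, arbitrary measures can be the unique solutions of a continuous game [5]. Uniqueness and finite support are taken as hypotheses in recent algorithmic work [21]. For the quadratic problem whose kernel is the covariance of the noise, the finite-dimensional nature of solutions goes back to Tsirelson [20].

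The closest results on dimension are those of Sinai [18] and Molchan [14] on the convex minorant of integrated fractional Brownian motion. They correspond to the kernel $-|x-y|$ on the line. For the kernels of elastic contact, the exponent of Theorem 5 agrees with the predictions of [4] and [17]. Deterministic lower bounds for the dimension of energy minimizers are given in [2].

We now fix the terminology. If $\alpha=k+\beta$ with $k\ge0$ an integer and $0<\beta\le1$, then $C^\alpha$ consists of the functions on the whole Euclidean space whose $k$-th derivatives are locally $\beta$-Hölder. An *$r$-cube* is a half-open dyadic cube of side $r$, and $N(E,r)$ is the number of $r$-cubes meeting $E$. We write $\dim_B$ for upper box dimension and $\dim_H$ for Hausdorff dimension. The letters $c,C$ denote positive constants.

Let $s>0$. A Gaussian field $W$ on $\mathbf R^d$ with continuous paths is called *$s$-rough* if, for every compact $K$ and every $t>s$, there is $c$ such that

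$$\operatorname{Var}\int W\,d\sigma\ \ge\ c\int|\hat\sigma(\zeta)|^2(1+|\zeta|^2)^{-t-d/2}d\zeta\tag{2}$$

for all finitely supported signed measures $\sigma$ on $K$. The mean of $W$ may be any continuous function. We say that $W$ has *index $s$* if, in addition, its paths belong to $C^t$ for every $t<s$.

The stationary field with spectral density $(1+|\zeta|^2)^{-s-d/2}$ has index $s$. For $s<1$, so does the fractional Brownian field of Hurst exponent $s$ plus an independent normal constant. When $g$ is random, all assertions about optimal measures refer to the event that $g>0$ on $X$.

We begin with the consequence of (2) that will be used throughout.

**LEMMA 1.** *Let $W$ be $s$-rough, $K$ compact and $t>s$. Let $\varphi^1,\dots,\varphi^p$ have compact support and $m>t+d/2$ continuous derivatives. There is $c>0$ with the following property. If $r\le1$ and $\varphi_\lambda(x)=\varphi^e(x/r-k)$ for finitely many $\lambda=(e,k)$, $k\in\mathbf Z^d$, then $W$ has on $K$ the law of*

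$$W'+cr^t\sum_\lambda\xi_\lambda\varphi_\lambda,$$

*where $W'$ is continuous, the $\xi_\lambda$ are standard normal, and all of these are independent.*

PROOF. The supports of the $\varphi_\lambda$ have bounded overlap. Hence the squared norm of $\sum a_\lambda\varphi_\lambda$ in the Sobolev space $H^j$ is at most $Cr^{d-2j}\sum a_\lambda^2$ for $j=0$ and $j=m$. By interpolation the same holds for $j=t+d/2$. Duality and (2) give

$$c^2r^{2t}\sum_\lambda\Big(\int\varphi_\lambda d\sigma\Big)^2\le\operatorname{Var}\int W\,d\sigma .$$

Thus the covariance of $W$ minus $c^2r^{2t}\sum\varphi_\lambda(x)\varphi_\lambda(y)$ is positive semidefinite on $K$. Let $W'$ be Gaussian with this covariance and with the mean of $W$. The sum in the statement has the finite-dimensional laws of $W$. It therefore has a continuous version, and so does $W'$.

Gaussian integration by parts is a known way of counting active constraints in convex regression [12]; for second order identities see [3]. The value of a linear program is concave in $g$ and convex in $f$, and we need an inequality adapted to such functions.

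**LEMMA 2.** *Let $V(\xi,\eta)$ be concave in $\xi\in\mathbf R^p$ and convex in $\eta\in\mathbf R^q$, and suppose that*

$$|V(\xi,\eta)-V(\xi',\eta')|\le a\|\xi-\xi'\|_\infty+b\|\eta-\eta'\|_\infty .$$

*Let $V$ be smooth on an open set $U$. Then, for independent standard normal vectors $\xi,\eta$,*

$$\mathbf E\Big[1_U\sum_{i,j}(\partial_{\xi_i}\partial_{\eta_j}V)^2\Big]\le3ab\ \mathbf E\|\xi\|_\infty\,\mathbf E\|\eta\|_\infty .$$

PROOF. Mollification preserves the hypotheses. By Fatou's lemma we may therefore assume that $V$ is smooth everywhere, with bounded derivatives of every positive order. Put

$$P=-\Delta_\xi V,\quad Q=\Delta_\eta V,\quad A=\xi\cdot\nabla_\xi V,\quad B=\eta\cdot\nabla_\eta V.$$

Then $P,Q\ge0$, $|A|\le a\|\xi\|_\infty$ and $|B|\le b\|\eta\|_\infty$. Integrating by parts once in each variable, we obtain

$$\mathbf E\sum_{i,j}(\partial_{\xi_i}\partial_{\eta_j}V)^2=\mathbf E[(-P-A)(Q-B)]\le\mathbf E\big[bP\|\eta\|_\infty+aQ\|\xi\|_\infty+ab\|\xi\|_\infty\|\eta\|_\infty\big],$$

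where the term $-PQ\le0$ has been discarded. For fixed $\eta$, another integration by parts gives $\mathbf E_\xi P=-\mathbf E_\xi A\le a\mathbf E\|\xi\|_\infty$. Likewise $\mathbf E_\eta Q\le b\mathbf E\|\eta\|_\infty$. The assertion follows.

Our first main result is

**THEOREM 1.** *Let $\Phi\in C^\alpha$ be positive on $X\times Y$, and let $f,g$ be independent and $s$-rough. Almost surely on the event $g>0$, each of the two programs has exactly one optimal measure. If $s<\alpha$, both measures are almost surely finitely supported on this event.*

PROOF. Fix $t>s$. We use a basis of compactly supported orthogonal wavelets on $\mathbf R^d$ with more than $\max(\alpha,t)+d$ derivatives and vanishing moments [13]. We normalize them as $\psi_\lambda(x)=\psi^e(2^nx-k)$ and call $|\lambda|=n\ge0$ the level. The scaling functions are included in level 0.

For $R\in\mathbf N$ put

$$V(f,g)=\max_{\mu(Y)\le R}\ \min_{\nu(X)\le R}\Big(\int f\,d\mu+\int g\,d\nu-\iint\Phi\,d\nu\,d\mu\Big).$$

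This function is $R$-Lipschitz in each argument and convex in $f$. By the minimax theorem it is concave in $g$. Let $\Omega_R$ be the open set of data satisfying

$$g>0,\qquad\max g<R\min\Phi,\qquad\max|f|\,\max g<R\min\Phi\,\min g .$$

For such data, every feasible $\mu$ has mass at most $\max g/\min\Phi<R$. Every optimal $\nu$ has mass at most $M/\min g<R$. Hence $V=M$ on $\Omega_R$. These remarks also apply to non-empty finite subsets of $X$ and $Y$, and restriction of the data preserves the inequalities defining $\Omega_R$. It suffices to argue on one $\Omega_R$.

First we prove uniqueness. If $\mu$ is optimal, $\int\psi_\lambda d\mu$ is a subgradient at $0$ of the convex function $\tau\mapsto V(f+\tau\psi_\lambda,g)$. By Lemma 1, applied to the single function $\psi_\lambda$, this convex function is almost surely differentiable at $0$. So all optimal $\mu$ give the same integral to every $\psi_\lambda$, and they coincide. The same argument applies to $\nu$.

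Secondly, assume $s<t<t'<\alpha$, and restrict the programs to non-empty finite sets $X_0\subset X$, $Y_0\subset Y$. No constant below depends on these sets. The finite program has an optimal basis. That is, there are $S\subset X_0$ and $T\subset Y_0$, of the same cardinality $k\ge0$, such that $\Phi_{ST}=(\Phi(x,y))_{x\in S,y\in T}$ has an inverse $B$, and $Bg_S$ and $B^{\mathsf T}f_T$ are optimal.

For each basis, the weights and the slacks of the remaining constraints are non-zero linear forms in the data. By (2), the restricted data have a density. So almost surely none of these finitely many forms vanishes. The optimal basis is then unique and locally constant, and near the given data the value is $f_T^{\mathsf T}Bg_S$. Put

$$b_{\lambda'\lambda}=\sum_{y\in T,\,x\in S}\psi_{\lambda'}(y)B_{yx}\psi_\lambda(x).$$

Fix two levels $n,n'$. By Lemma 1 we may write, using the wavelets whose supports meet $X$ and $Y$ respectively,

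$$g=g'+c2^{-nt}\sum_{|\lambda|=n}\xi_\lambda\psi_\lambda,\qquad f=f'+c2^{-n't}\sum_{|\lambda'|=n'}\eta_{\lambda'}\psi_{\lambda'} .$$

Condition on $f',g'$ and apply Lemma 2 to the function $V$ of the finite program. Its Lipschitz constants are $C2^{-nt}$ and $C2^{-n't}$. At non-degenerate data in $\Omega_R$ its mixed derivatives are $c^22^{-(n+n')t}b_{\lambda'\lambda}$. Since $\xi$ has $O(2^{dn})$ components, $\mathbf E\|\xi\|_\infty\le C\sqrt{n+1}$, and similarly for $\eta$. Therefore

$$\mathbf E\Big[1_{\Omega_R}\sum_{|\lambda|=n,\ |\lambda'|=n'}b_{\lambda'\lambda}^2\Big]\le C2^{(n+n')t}\sqrt{(n+1)(n'+1)} .$$

Summing over the levels, we get

$$\mathbf E[1_{\Omega_R}J^2]\le C,\qquad\text{where } J^2=\sum_{\lambda,\lambda'}2^{-(|\lambda|+|\lambda'|)t'}b_{\lambda'\lambda}^2 .\tag{3}$$

Next we bound $k$ in terms of $J$. After multiplication by a cut-off function equal to 1 on $X\times Y$, the kernel has a uniformly convergent expansion

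$$\Phi(x,y)=\sum c_{\lambda\lambda'}\psi_\lambda(x)\psi_{\lambda'}(y),\qquad|c_{\lambda\lambda'}|\le C2^{-\alpha\max(|\lambda|,|\lambda'|)}\le C2^{-\alpha(|\lambda|+|\lambda'|)/2}.$$

The estimate comes from the vanishing moments in the variable of higher level. For $l\ge0$, let $\Phi^\sharp$ be the sum of the terms in which both levels exceed $l$. On $X\times Y$ the kernel $\Phi-\Phi^\sharp$ has rank at most $C2^{dl}$. Hence $B\Phi^\sharp_{ST}$ has the eigenvalue 1 with multiplicity at least $k-C2^{dl}$.

Factor $\Phi^\sharp_{ST}=U\Gamma U'^{\mathsf T}$, where

$$U_{x\lambda}=2^{-|\lambda|t'/2}\psi_\lambda(x),\qquad U'_{y\lambda'}=2^{-|\lambda'|t'/2}\psi_{\lambda'}(y),\qquad\Gamma_{\lambda\lambda'}=2^{(|\lambda|+|\lambda'|)t'/2}c_{\lambda\lambda'} .$$

Here we keep only the indices of level greater than $l$ whose wavelets do not vanish identically on $S$, respectively $T$. There are at most $Ck$ of them in each level. The Hilbert–Schmidt norms therefore satisfy

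$$\|\Gamma\|_{HS}\le Ck2^{-l(\alpha-t')},\qquad\|U'^{\mathsf T}BU\|_{HS}\le J .$$

The operators $BU\Gamma U'^{\mathsf T}$ and $(U'^{\mathsf T}BU)\Gamma$ have the same non-zero eigenvalues, with the same multiplicities. By Weyl's inequality, the sum of their moduli is at most the product of the two norms above. Thus

$$k-C2^{dl}\le CJk2^{-l(\alpha-t')}.$$

Taking the least $l$ with $CJ2^{-l(\alpha-t')}\le1/2$, we find $k\le C(1+J)^{d/(\alpha-t')}$. By (3),

$$\mathbf E\big[1_{\Omega_R}\,k^{2(\alpha-t')/d}\big]\le C.\tag{4}$$

Finally take increasing finite sets $X_i,Y_i$ with dense unions in $X,Y$. Let $\mu_i,\nu_i$ be the corresponding solutions, with $k_i$ atoms each. By (4) and Fatou's lemma, $\liminf k_i<\infty$ almost surely on $\Omega_R$. Along a subsequence, $k_i$ is constant and $\mu_i,\nu_i$ converge vaguely to finitely supported measures $\mu,\nu$. By continuity, $\mu\in\mathscr M$, $\nu\in\mathscr M'$ and $\int f\,d\mu=\int g\,d\nu$. Hence these are the optimal measures.

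REMARK 1. The means of $f$ and $g$ are arbitrary. Thus, for each positive Hölder kernel, the continuous data with $g>0$ which admit an optimal measure of infinite support form a null set for every translate of one Gaussian measure. Note also that (4) bounds the size of the optimal basis uniformly over all discretizations.

We turn to the case $s\ge\alpha$. By (1), we must estimate the set on which a potential can touch a random function from one side. The next lemma treats one fixed function. It is a Gaussian relative of the isolation lemma of [15].

**LEMMA 3.** *Let $W$ be $s$-rough and $t>s$. There are $\kappa,C>0$ such that the following holds for all small dyadic $r$, uniformly in $K\subset X$, in the bounded function $u$ on $K$, and in $n\ge1$. The event*

$$W-u\ge-r^t\text{ on }K,\qquad N(\{x\in K;\ W-u\le r^t\},r)\ge n$$

*is contained in an event of probability at most $Cr^{\kappa n}$.*

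PROOF. For each $r$-cube $Q$ meeting $K$, put $m_Q=\inf_{K\cap Q}(W-u)$. Divide the cubes into $2^d$ classes according to the parities of their coordinates. On the event in question, $m_Q\ge-r^t$ for all $Q$, and some class contains at least $2^{-d}n$ cubes with $|m_Q|\le r^t$. Fix a class, and let $n^*$ be the number of its cubes with $|m_Q|\le r^t$.

Choose $\theta>0$ with $t-3\theta>s$. Apply Lemma 1, with this exponent, to a smooth function equal to 1 on $[0,1]^d$ and supported in $(-1,2)^d$. Given $W'$, we then have

$$m_Q=cr^{t-3\theta}(\xi_Q-z_Q)$$

for the cubes of the class, with constants $z_Q$. Put $\varepsilon=r^{3\theta}/c$ and

$$p_Q=\mathbf P(|\xi_Q-z_Q|\le\varepsilon),\qquad q_Q=\mathbf P(\xi_Q<z_Q-\varepsilon).$$

We claim that $r^{-\theta}p_Q\le q_Q+r^d$ for small $r$. If $z_Q\le-r^{-\theta}$, this follows from the Gaussian tail estimate. Otherwise we use the fact that the logarithmic derivative of the normal distribution function at $z$ is at most $C(1+\max(-z,0))$. It gives $p_Q\le C\varepsilon r^{-\theta}q_Q\le Cr^{2\theta}q_Q$, and the claim follows.

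There are $O(r^{-d})$ cubes. By independence,

$$\mathbf E\big[r^{-\theta n^*};\ m_Q\ge-r^t\text{ throughout the class}\ \big|\ W'\big]\le\prod_Q(1-q_Q+r^{-\theta}p_Q)\le C.$$

Markov's inequality proves the lemma with $\kappa=2^{-d}\theta$.

We now pass from one function to a large class of functions. The point is that a function needs to be described only near its contact set, so that the size of this set at one scale bounds its size at a finer scale.

**LEMMA 4.** *Let $W$ be $s$-rough, $t>s$, $D>0$ and $m\in\mathbf N$. For each dyadic $\rho$, let $\mathscr V_\rho$ be a non-random finite family of bounded functions on $X$, with $\log\#\mathscr V_\rho=O(\rho^{-D})$. Almost surely, $\dim_BZ\le D$ for every set $Z\subset X$ having the following property.*

*For every small $\rho$ there is $v\in\mathscr V_\rho$ such that each $\rho$-cube $Q$ meeting $Z$, with $O(\rho^{-D})$ exceptions, admits a polynomial $P_Q$ of degree at most $m$, with coefficients $O(\rho^{-m})$, for which*

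$$W-v-P_Q\ge-C\rho^t\ \text{ on }X\cap Q,\qquad W-v-P_Q\le C\rho^t\ \text{ on }Z\cap Q.\tag{5}$$

*The constants in this property may depend on $Z$ and on the sample.*

PROOF. Fix $t_1\in(s,t)$ and $\theta<1$ with $\theta t>t_1$. To a dyadic $r$ we attach the dyadic $\rho\in[r^\theta,2r^\theta)$. A *configuration of size $j$* consists of a function $v\in\mathscr V_\rho$, of $j$ distinct $\rho$-cubes meeting $X$, and of a polynomial $P_Q$ of degree at most $m$ for each of them. The coefficients are required to be multiples of $r^{t_1+1}$ of modulus at most $r^{-m-1}$. There are at most $r^{-Aj}\exp(C\rho^{-D})$ such configurations, with $A$ independent of $r$ and $j$.

To each configuration we apply Lemma 3 with exponent $t_1$. We take for $K$ the part of $X$ in the chosen cubes, put $u=v+P_Q$ on $K\cap Q$, and let $n$ be the least integer with $\kappa n\ge(A+2)(j+\rho^{-D})$. For small $r$, the probabilities sum to at most $Cr$ over all configurations of all sizes $j\ge1$. By the Borel–Cantelli lemma, almost surely none of these events occurs when $r$ is small.

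Now let $Z$ have the stated property. Take the non-exceptional cubes meeting $Z$, and round the coefficients of their polynomials. For small $r$ this gives a configuration of size at most $N(Z,\rho)$ for which (5) holds with $r^{t_1}$ in place of $C\rho^t$. Each exceptional cube contains $(\rho/r)^d$ cubes of side $r$. Consequently

$$N(Z,r)\le CN(Z,\rho)+C\rho^{-D}(\rho/r)^d .$$

The finite number $\delta=\dim_BZ$ therefore satisfies $\delta\le\max(\theta\delta,\ \theta D+(1-\theta)d)$. Hence $\delta\le\theta D+(1-\theta)d$. Let $\theta\to1$ along a sequence.

Our second main result is

**THEOREM 2.** *Let $\Phi\in C^\alpha$ be positive on $X\times Y$, and let $f,g$ be $s$-rough with $s\ge\alpha$. Almost surely, for all $\mu\in\mathscr M$ and all $\nu\in\mathscr M'$,*

$$\dim_B\{x\in X;\ \Phi\mu=g\}\le2(s-\alpha),\qquad\dim_B\{y\in Y;\ \check\Phi\nu=f\}\le2(s-\alpha).$$

*In particular, on the event $g>0$, the supports of the optimal measures satisfy this bound.*

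PROOF. We prove the first inequality without using the sign of $\Phi$. The second then follows by considering $-f$ and the kernel $-\Phi(y,x)$.

Fix $t>s$, $\theta\in(0,1)$ and $R\in\mathbf N$, and consider measures $\mu$ of mass at most $R$. Put $\ell=\rho^\theta$. Convolving in $x$ at scale $\ell$ with a test function of integral 1 having enough vanishing moments, we write $\Phi=\Phi_\ell+\Psi$, where locally

$$|\partial_x^\gamma\Phi_\ell|\le C_\gamma\ell^{-|\gamma|},\qquad|\Psi|\le C\ell^\alpha .$$

Choose $m$ with $m(1-\theta)\ge t$. On a $\rho$-cube $Q$, the function $\Phi_\ell\mu$ differs by $O(\rho^t)$ from a Taylor polynomial $P_Q$ of degree $m$, whose coefficients are $O(\rho^{-m})$.

We approximate $\Psi\mu$ by Maurey's sampling argument, in the form used for games in [10]. The kernel $\Psi$ is Hölder continuous, uniformly in $\ell$. So there are nets $X_0\subset X$ and $Y_0\subset Y$, of cardinality at most $\rho^{-C}$, such that moving a variable to the nearest point of its net changes $\Psi$ by at most $\rho^t$.

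Draw $y_1,\dots,y_n$ independently from $\mu/R$, giving the missing mass to an auxiliary point at which $\Psi=0$. If

$$n=\big\lceil C\ell^{2\alpha}\rho^{-2t}\log(1/\rho)\big\rceil,$$

Hoeffding's inequality shows that, for some outcome, $(R/n)\sum_i\Psi(\cdot,y_i)$ is within $\rho^t$ of $\Psi\mu$ on $X_0$. After the $y_i$ have been moved into $Y_0$, this sum is within $C\rho^t$ of $\Psi\mu$ on all of $X$.

Let $\mathscr V_\rho$ consist of all sums of this form with each $y_i$ in $Y_0$ or equal to the auxiliary point. This family does not depend on $\mu$, and $\log\#\mathscr V_\rho=O(\rho^{-D})$ for every $D>2(t-\theta\alpha)$. If $\Phi\mu\le g$, then (5) holds for $W=g$ and $Z=\{\Phi\mu=g\}$, with no exceptional cubes. Lemma 4 gives $\dim_BZ\le D$. It remains to let $t\to s$, $\theta\to1$, $D\to2(s-\alpha)$ and $R\to\infty$ along sequences.

One might suspect that the factor 2 is a loss caused by sampling. It is not, and the same example shows that the threshold in Theorem 1 cannot be raised.

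**THEOREM 3.** *Let $0<\alpha<s$, $0<D<\min(d,2(s-\alpha))$ and $X=Y=[0,1]^d$. Let $F,G$ be independent fields of index $s$. There are a non-random kernel $\Phi\in C^\alpha$, positive on $X\times Y$, and a Cantor set $E$ with $\dim_HE=D$, having the following property. For $f=1+\varepsilon F$ and $g=1+\varepsilon G$, the probability that both optimal measures have support $E$ tends to 1 as $\varepsilon\downarrow0$.*

PROOF. After increasing $\alpha$ slightly, we may assume that it is not an integer. Choose $t<s$ with $D<2(t-\alpha)$, and an integer $m\ge t$. Define $r<1/2$ by $r^{-D}=2^d$. Let $E$ be the product of $d$ copies of the central Cantor set of ratio $r$, and $\pi$ its natural probability measure. Then $\dim_HE=D$. At level $n$, the set $E$ consists of $2^{dn}$ cells, similar to $E$ with ratio $r^n$ and at mutual distances at least $cr^n$.

We use piecewise polynomial wavelets on $E$, as in [6]. Let $V_n\subset L^2(\pi)$ consist of the functions which are polynomials of degree at most $m$ on each cell of level $n$. Take an orthonormal basis $e_0=1,e_1,e_2,\dots$ of $V_0$ and an orthonormal basis $(h_j)$ of $V_1\ominus V_0$. Both are finite. Extend the $e_i$ as polynomials, and the $h_j$ as smooth functions supported close to $E$.

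For a cell $I$ of level $n$, let $h_{I,j}$ be the copy of $h_j$ under the similarity from $E$ to $I$. It vanishes on the other cells of that level, and $\int h_{I,j}^2d\pi=2^{-dn}$. The $e_i$ and the $h_{I,j}$ form an orthogonal basis of $L^2(\pi)$. Since $h_{I,j}$ is orthogonal to polynomials of degree at most $m$, every $u\in C^t$ has a uniformly convergent expansion on $E$,

$$u=\sum u_ie_i+\sum u_{I,j}h_{I,j},\qquad|u_{I,j}|\le C_ur^{nt}\quad(I\text{ of level }n).$$

Let $H_n$ be the symmetric Sylvester–Hadamard matrix of order $2^{dn}$, indexed by the cells of level $n$. For signs $\tau_I=\pm1$ put $K_n(I,J)=\tau_I\tau_JH_n(I,J)$. The entries of $K_n$ are $\pm1$, and $K_n^2$ is $2^{dn}$ times the identity. With a constant $A>0$, define

$$\Phi_0(x,y)=A+\sum_{i\ge1}e_i(x)e_i(y)+\sum_nr^{n\alpha}\sum_{I,J,j}K_n(I,J)h_{I,j}(x)h_{J,j}(y).\tag{6}$$

Only boundedly many terms of each level are non-zero at a given point. So the derivatives of order $k$ of the $n$-th summand are $O(r^{n(\alpha-k)})$, and $\Phi_0\in C^\alpha$. Put

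$$q_u=\frac{u_0}A+\sum_{i\ge1}u_ie_i+\sum_nr^{-n\alpha}\sum_{I,j}\Big(\sum_JK_n(I,J)u_{J,j}\Big)h_{I,j}.\tag{7}$$

If this series converges uniformly on $E$, orthogonality gives $\Phi_0(q_u\pi)=u$ on $E$.

Let the signs be independent and uniformly distributed. The maximal inequality for Rademacher sums gives

$$\mathbf E_\tau\max_{I,j}\Big|\sum_JK_n(I,J)u_{J,j}\Big|\le C_u\sqrt{n+1}\ 2^{dn/2}r^{nt}=C_u\sqrt{n+1}\ r^{n(t-D/2)}.$$

Since $t-D/2>\alpha$, the series (7) converges uniformly for almost all signs. By Fubini's theorem we can fix the signs so that it converges uniformly, almost surely, for $u=F$ and $u=G$.

Let $p$ be the $\alpha$-th power of the regularized distance to $E$ [19, Chap. VI]. Then $p\in C^\alpha$, and $p$ is comparable to $\operatorname{dist}(\cdot,E)^\alpha$. Put

$$\Phi(x,y)=\Phi_0(x,y)-p(x)+p(y),$$

with $A$ so large that $\Phi>0$ on $X\times Y$. Set $\mu=(A^{-1}+\varepsilon q_G)\pi$ and $\nu=(A^{-1}+\varepsilon q_F)\pi$. Then

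$$g-\Phi\mu=\mu(Y)\,p+\varepsilon\big(G-\Phi_0(q_G\pi)\big),\qquad\check\Phi\nu-f=\nu(X)\,p-\varepsilon\big(F-\Phi_0(q_F\pi)\big).$$

The two functions multiplied by $\varepsilon$ belong to $C^\alpha$ and vanish on $E$. Each point of $E$ is a limit of other points of $E$ along each coordinate direction. By induction, all their derivatives of order less than $\alpha$ vanish on $E$. By Taylor's formula they are $O(p)$ on the cube.

Hence, for $\varepsilon$ below a positive random bound, $\mu$ and $\nu$ have strictly positive densities with respect to $\pi$, and both displayed functions are non-negative and vanish on $E$. Then $g>0$, both measures are feasible, and $\int f\,d\mu=\iint\Phi\,d\nu\,d\mu=\int g\,d\nu$. They are therefore optimal, and they are almost surely unique by Theorem 1.

Next we consider the kernels of potential theory. For $\alpha\ne0$, we call a kernel on $\mathbf R^d\times\mathbf R^d$ *diagonal of order $\alpha$* if it is $C^\infty$ off the diagonal, satisfies

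$$|\partial_x^\gamma\Phi|+|\partial_y^\gamma\Phi|\le C_\gamma|x-y|^{\alpha-|\gamma|}\qquad(|\gamma|>\alpha)$$

on bounded sets, and belongs to $C^\alpha$ in case $\alpha>0$. Order 0 means every negative order; this includes the logarithmic kernel. We continue to assume that $\Phi$ is lower semicontinuous and positive on $X\times Y$. When $\alpha\le0$, an optimal $\nu$ need not exist, and the equality $M=M'$ takes its place in the proof.

**THEOREM 4.** *Let $\Phi$ be diagonal of order $\alpha$, and let $s\ge\alpha$. The following hold almost surely on the event $g>0$.*

(i) *Let $\alpha>0$. If $g$ is $s$-rough, then $\dim_BS_\nu\le s-\alpha$ for every optimal $\nu$. If $f$ is $s$-rough, then $\dim_BS_\mu\le s-\alpha$ for every optimal $\mu$.*

(ii) *If $\alpha\le0$ and $g$ is $s$-rough, every optimal $\nu$ is carried by a Borel set of Hausdorff dimension at most $s-\alpha$.*

(iii) *If $\alpha\le0$, $f$ has index $s\le2$, and $Y$ is a countable union of smooth submanifolds of any dimensions, then $\dim_HS_\mu\le s-\alpha$ for every optimal $\mu$.*

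*The exceptional null set for $\mu$ does not depend on $g$, and that for $\nu$ does not depend on $f$.*

PROOF. Fix $t>s$ and an integer $m>\max(t,d+|\alpha|)$. We suppose $\alpha\ne0$; the case $\alpha=0$ follows by letting a negative order tend to 0. Let $\mu$ be a measure on $Y$. For a $\rho$-cube $Q$ with centre $z$, let $B$ be the ball $B(z,d\rho)$ and $\mu_Q$ the restriction of $\mu$ to $B(z,2d\rho)$. Put

$$e(Q)=\int\rho^m(\rho+|y-z|)^{\alpha-m}d\mu(y).$$

Let $P_Q$ be the Taylor polynomial of degree $m-1$ of $\Phi(\mu-\mu_Q)$ at $z$. Its coefficients are $O(\rho^{-2m})$, and

$$\mu_Q(Y)\le C\rho^{-\alpha}e(Q),\qquad|\Phi(\mu-\mu_Q)-P_Q|\le Ce(Q)\ \text{ on }B.\tag{8}$$

We use the same notation for $\check\Phi$ and a measure $\nu$ on $X$. Lemma 4 will be applied only with $\mathscr V_\rho=\{0\}$ and with countably many parameters, which accounts for the last assertion of the theorem.

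(i) Since $m-\alpha>d$, we have $\sum_Qe(Q)\le C\rho^\alpha$. Thus $e(Q)\le\rho^t$ except for $O(\rho^{\alpha-t})$ cubes. On any other cube, $\Phi\mu_Q$ has $C^\alpha$ norm $O(\rho^{t-\alpha})$ by (8), so it is within $O(\rho^t)$ of a Taylor polynomial. Hence $\Phi\mu$ is within $O(\rho^t)$ of a polynomial of the kind allowed in Lemma 4. That lemma gives $\dim_B\{\Phi\mu=g\}\le t-\alpha$ for all $\mu\in\mathscr M$. The same argument applies to $-f$ and $-\check\Phi\nu$. Let $t\to s$ and use (1).

For the rest of the proof let $\alpha<0$. Put

$$E_j(\mu)=\{x;\ \mu(B(x,R))\le jR^{t-\alpha}\text{ for all }R>0\}.$$

By the density theorem [11, Theorem 6.9], the complement of $\bigcup_jE_j(\mu)$ has Hausdorff dimension at most $t-\alpha$. If $Q$ meets $E_j(\mu)$, summation over dyadic annuli gives

$$e(Q)\le C\rho^t,\qquad|\Phi\mu_Q|\le C\rho^t\ \text{ on }Q\cap E_j(\mu),\tag{9}$$

where the constants now depend on $j$.

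(ii) Let $\mu,\nu$ be optimal. Since $M=M'$, the measure $\nu$ is carried by the Borel set $Z=\{x\in X;\ \Phi\mu=g\}$. Let $Q$ meet $Z\cap E_j(\mu)$. By (8), (9) and $\Phi\mu_Q\ge0$ on $X$, we have $g-P_Q\ge-C\rho^t$ on $X\cap Q$ and $g-P_Q\le C\rho^t$ on $Z\cap E_j(\mu)\cap Q$. Lemma 4 applies with every $D>0$, so $Z\cap E_j(\mu)$ has dimension zero. Hence $\dim_HZ\le t-\alpha$, and we let $t\to s$.

(iii) Let $\mu$ be optimal, and choose $\nu_n\in\mathscr M'$ with $\int g\,d\nu_n\to M'=M$. As $g>0$, we may assume that $\nu_n$ converges vaguely to a measure $\nu$. The functions $\check\Phi\nu_n-f$ are non-negative, and their $\mu$-integrals tend to 0. Fatou's lemma and lower semicontinuity give $\check\Phi\nu\le f$ almost everywhere for $\mu$. Thus $S_\mu$ lies in the closed set

$$Z=\{y\in Y;\ \check\Phi\nu\le f\}.$$

Cover $Y$ by countably many compact sets $K$, each lying in the image of a chart $\chi:O\to Y$. Here $O\subset\mathbf R^k$ is open and bounded, and $\chi$ is bi-Lipschitz with bounded first and second derivatives. It suffices to show that $\dim_H(Z\cap K)\le t-\alpha$. This is trivial if $k\le-\alpha$, so let $k>-\alpha$.

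For bounded measurable $h\ge0$, the integral $\int_O\Phi(x,\chi(a))h(a)\,da$ is then continuous in $x$. We can therefore pass to the limit in the constraints on $\nu_n$, and we obtain $(\check\Phi\nu)\circ\chi\ge f\circ\chi$ almost everywhere in $O$.

Let $Q$ meet $Z\cap K\cap E_j(\nu)$, and put $u=f-\check\Phi(\nu-\nu_Q)$. Then $u\ge0$ on $Z\cap Q$, while $u\le\check\Phi\nu_Q$ almost everywhere in the chart. By (8) and (9),

$$\int_{\chi^{-1}(B)}(u\circ\chi)^+da\le C\rho^{\alpha+k}\nu_Q(X)\le C\rho^{t+k}.\tag{10}$$

We convert (10) into a pointwise bound. Let $0<s'<s$, so that $s'<2$. Since $Q$ meets $E_j(\nu)$, the derivatives of order $i=1,2$ of $\check\Phi(\nu-\nu_Q)$ are bounded on $B$ by $C\sum R^{t-i}\le C\rho^{s'-2}$. The sum is over dyadic $R$ between $\rho$ and a constant. As $f\in C^{s'}$, it follows that for $\chi(a)\in K\cap Q$ and $|b|\le c\rho$,

$$2u(\chi(a))\le u(\chi(a+b))+u(\chi(a-b))+C|b|^{s'}.$$

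Average this over $|b|\le\rho^{(t+k)/(s'+k)}$ and use (10). For small $\rho$ we get

$$u\le C\rho^{t_1}\ \text{ on }K\cap Q,\qquad t_1=\frac{s'(t+k)}{s'+k}\le t.$$

If $s'$ is close to $s$, then $t_1>s$. By (8) and (9), $-f+P_Q\ge-C\rho^{t_1}$ on $K\cap Q$ and $-f+P_Q\le C\rho^{t_1}$ on $Z\cap K\cap Q$. Lemma 4, applied to $-f$ on $K$, shows that $Z\cap K\cap E_j(\nu)$ has dimension zero. Thus $\dim_H(Z\cap K)\le t-\alpha$, and we let $t\to s$.

REMARK 2. The bound in (i) is sharp for all $0<\alpha<s$. In the proof of Theorem 3, take $X=Y=E$ and $\Phi=\Phi_0$. Replace $K_n$ by the identity in (6), and by $2^{dn}$ times the identity in (7). The kernel is then diagonal of order $\alpha$, and the $n$-th term of (7) is $O(r^{n(t-\alpha-D)})$. So every positive $D<\min(d,s-\alpha)$ occurs.

Finally we show that equality occurs for the classical kernels. Let $k_\alpha(x)$ be $|x|^\alpha$ for $-d<\alpha<0$, $\log(1/|x|)$ for $\alpha=0$, and $-|x|^\alpha$ for $0<\alpha<2$.

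**THEOREM 5.** *Let $X=Y$ be a closed ball and $-d<\alpha<2$. Let $\Phi(x,y)=A+k_\alpha(x-y)$, with $A$ so large that $\Phi>0$ on $Y\times Y$. Let $f$ have index $s$, where $\max(\alpha,0)<s\le2$. Let $\omega$ minimize the Gauss integral*

$$\iint\Phi\,d\omega\,d\omega-2\int f\,d\omega$$

*among all measures on $Y$. Almost surely on the event that $f<0$ on $\partial Y$ and $\max_Yf>0$, the measure $\omega$ is optimal for both programs with $g=\Phi\omega$, and*

$$\dim_HS_\omega=\min(d,s-\alpha).$$

*Moreover, $\omega$ then vanishes on every Borel set of smaller Hausdorff dimension.*

PROOF. A minimizer exists because $\Phi$ is lower semicontinuous and has a positive lower bound. Comparison with $\omega+\tau\sigma$ gives $\int(\Phi\omega-f)d\sigma\ge0$ for every measure $\sigma$ on $Y$ of finite energy. Comparison with multiples of $\omega$ gives equality for $\sigma=\omega$. Hence $\Phi\omega\ge f$ Lebesgue almost everywhere on $Y$, and $\Phi\omega\le f$ on $S_\omega$. In particular $\omega\ne0$, and $S_\omega$ is a compact subset of the interior of $Y$.

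Where it is finite, $\Phi\omega$ is the limit of its means over small balls. Therefore $\Phi\omega\ge f$ everywhere on $Y$, with equality on $S_\omega$. By the continuity principle [9], $g=\Phi\omega$ is continuous. Thus $\omega\in\mathscr M\cap\mathscr M'$ and $\int f\,d\omega=\int g\,d\omega$, so $\omega$ is optimal for both programs. The null set for $\mu$ in Theorem 4 does not depend on $g$, and we obtain $\dim_HS_\omega\le s-\alpha$.

For the lower bound we use second differences, in the spirit of [2]. Let $\omega_h$ be the translate of $\omega$ by a small vector $h$, and let $0<s'<s$. The energy of $\omega-\omega_h$ equals

$$\int\big(2\Phi\omega(x)-\Phi\omega(x+h)-\Phi\omega(x-h)\big)d\omega(x)\le\int\big(2f(x)-f(x+h)-f(x-h)\big)d\omega(x)\le C|h|^{s'}.$$

A difference $\sigma$ of two compactly supported measures of finite energy and equal mass has energy $c\int|\hat\sigma|^2|\zeta|^{-\alpha-d}d\zeta$. Consequently

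$$\int(1-\cos h\cdot\zeta)\,|\hat\omega(\zeta)|^2|\zeta|^{-\alpha-d}d\zeta\le C|h|^{s'}.$$

Averaging over $|h|\le1/R$, we get for large $R$

$$\int_{|\zeta|\ge R}|\hat\omega(\zeta)|^2|\zeta|^{-\alpha-d}d\zeta\le CR^{-s'}.$$

Summation over dyadic annuli shows that $\int|\hat\omega|^2|\zeta|^{\beta-d}d\zeta<\infty$ whenever $0<\beta<\min(d,s'-\alpha)$. Equivalently, $\iint|x-y|^{-\beta}d\omega\,d\omega<\infty$. So $\omega$ vanishes on Borel sets of dimension less than $\beta$ [11, Chaps. 8 and 12]. Letting $s'\to s$ completes the proof.

REMARK 3. At $s=\alpha$, Theorem 2 gives dimension zero, but we have not decided when the supports are finite. Nor have we decided whether the restriction $s\le2$ in Theorem 4 (iii) is needed, or whether the bound in Theorem 4 (ii) is attained.
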